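# Global Synchronization of Dissipative σ-QUAD Networks under Nondegenerate Common Noise: a Master Stability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise-smooth agents can be synchronized by a discontinuous coupling layer whose gain exceeds a threshold set by the minimum density of its graph. That condition is only sufficient. We obtain a necessary and sufficient one when all agents receive the same nondegenerate additive white noise, however weak. The agents are identical, autonomous, dissipative, σ-QUAD and of polynomial growth, with an arbitrary set of discontinuities. The graphs are undirected, and the diffusive layer is assumed to dominate the quadratic part of the σ-QUAD inequality. We prove that a master stability function exists, and that linear coupling alone gives *global* exponential synchronization in probability if and only if this function is negative on all transverse modes. An explicit bound shows that, for positive definite inner coupling, strong linear coupling synchronizes every connected network. Finally, a connected discontinuous layer with diagonally dominant inner coupling synchronizes the network in finite time at every positive gain, so the minimum density threshold disappears.

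## 1 Introduction

Relay circuits, gene regulatory networks and many neuron models have discontinuous vector fields. A basic question about networks of such *piecewise-smooth* (PWS) systems is which couplings synchronize them.

For smooth agents there are two kinds of answer. The QUAD condition gives global results that are only sufficient. The *master stability function* (MSF) [1] gives a sharp criterion that is only local. Discontinuities obstruct both, because a jump can violate every QUAD inequality and solutions can branch, leaving nothing to linearize.

Several partial answers are known. Linear coupling gives a bounded synchronization error [2], and asymptotic convergence for QUAD agents [3]. Extensions of the MSF treat periodic orbits of PWS systems [4, 5]. Our starting point is the work of Coraggio, DeLellis and di Bernardo [6]. They introduced the σ-QUAD class and proved global synchronization for it by adding a layer of sign coupling. The gain they require is inversely proportional to the *minimum density* of that layer, which is NP-hard to compute.

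In this paper we keep their protocol and let all agents be driven by the same additive noise. For uncoupled systems with regular drift, such noise is known to turn local stability into synchronization under suitable accessibility conditions [7, 8]; see also [9]. For irregular drift, synchronization has been proved in dimension one [10], and expansion rates and attractors have been studied in higher dimension [11]. We know of no necessary and sufficient global criterion for coupled networks with general discontinuities.

Assume that the noise is nondegenerate, that the agents are autonomous, dissipative, σ-QUAD and of polynomial growth, and that the graphs are undirected. Our contributions are the following.

1. The MSF exists without any regularity of the discontinuity set. Under a condition on the diffusive gain that is implied by the one in [6], linear coupling gives global exponential synchronization if and only if the MSF is negative on the transverse modes (Theorem 3).
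2. We bound the MSF without using derivatives of the vector field (Theorem 4). For positive definite inner coupling and noise intensity $\sigma\le1$, a linear gain of order $1/(\sigma^2\lambda_2)$ suffices on every connected graph.
3. Under the hypotheses of [6] on the two layers, every positive discontinuous gain gives synchronization in finite time (Theorem 6).

The proofs use the change of variables of Zvonkin and Veretennikov [12, 13], which was used to differentiate stochastic flows in [14]. The division into local stability and accessibility follows [7, 8], and Theorem 4 uses a finite-time form of the Fisher information identity of [15]. The link between these tools and networks is Lemma 13: averaging over a large ball turns a σ-QUAD field into a QUAD field, and common noise performs this averaging with positive probability.

## 2 Notation and description of the problem

### 2.1 Notation

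We write $|\cdot|$ for the Euclidean norm and the induced operator norms, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^n)$, and $B_R$ for the open ball of radius $R$ about the origin. We set $\omega(x)=1+|x|$ and $a_+=\max(a,0)$. For a square matrix $A$,
$$\mu_2(A)=\lambda_{\max}\Big(\frac{A+A^{\mathsf T}}2\Big),\qquad \mu_\infty^-(A)=\min_i\Big(A_{ii}-\sum_{j\ne i}|A_{ij}|\Big).$$

### 2.2 Problem description

We consider $N\ge2$ agents with states $x_i\in\mathbb R^n$,
$$dx_i=(f(x_i)+u_i)\,dt+\Sigma\,dW,\tag{1}$$
where $W$ is one $n$-dimensional Brownian motion shared by all of them. The coupling is that of [6]:
$$u_i=c\sum_{j:\{i,j\}\in\mathcal E}\Gamma(x_j-x_i)+c_d\sum_{j:\{i,j\}\in\mathcal E_d}\Gamma_d\,\mathrm{sign}(x_j-x_i).\tag{2}$$
Here $c,c_d\ge0$, and $\mathcal E,\mathcal E_d$ are the edge sets of undirected graphs $\mathcal G,\mathcal G_d$. The Laplacian $L$ of $\mathcal G$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. We denote by $X$ the stack of the states and by $e$ the stack of the errors $e_i=x_i-\frac1N\sum_jx_j$.

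Solutions are weak solutions. In (2), $\mathrm{sign}(x_j-x_i)$ stands for any progressively measurable $s_{ij}=-s_{ji}\in[-1,1]^n$ that agrees with the sign in each nonzero component. The results hold for every solution.

**Definition 1 (Exponential synchronization).** The network is *globally exponentially synchronized with rate $\gamma>0$* if, for every compact $\mathcal K\subset\mathbb R^{nN}$ and $\varepsilon>0$, there is $A$ such that all solutions starting in $\mathcal K$ satisfy
$$\mathbb P\big(|e(t)|\le A\exp(-\gamma t)|e(0)|\ \text{ for all }t\ge0\big)\ge1-\varepsilon .$$
In particular, $e(t)\to0$ exponentially, almost surely, from every initial state.

## 3 Mathematical preliminaries

### 3.1 Standing assumptions

The following hold throughout.

**(A1)** The field $f$ is Borel, grows at most polynomially, and satisfies
$$(x-y)^{\mathsf T}P(f(x)-f(y))\le(x-y)^{\mathsf T}Q(x-y)+m|x-y|\tag{3}$$
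for all $x,y$, with some $P=P^{\mathsf T}>0$, $Q\in\mathbb R^{n\times n}$ and $m\ge0$.

**(A2)** The field is dissipative: $x^{\mathsf T}P_0f(x)\le C-|x|^2$ for some $P_0=P_0^{\mathsf T}>0$ and some $C$.

**(A3)** The matrix $\Sigma$ is invertible. We denote its smallest singular value by $\sigma$.

Inequality (3) is the σ-QUAD property of [6], with its last term $(x-y)^{\mathsf T}M\,\mathrm{sign}(x-y)$ bounded by $m|x-y|$. The letter σ in that name is unrelated to the noise.

We will also use a condition on the diffusive layer:
$$\mu_2(Q-c\lambda_lP\Gamma)<0,\qquad l=2,\dots,N.\tag{C}$$
It follows from the hypotheses on that layer in [6], including $c>c^*$. It does not involve $m$, so it is unaffected by adding any bounded function to $f$.

### 3.2 The master stability function

For $\alpha\ge0$, consider a free agent and a second agent driven by it:
$$dx=f(x)\,dt+\Sigma\,dW,\qquad dy=\big(f(y)+\alpha\Gamma(x-y)\big)dt+\Sigma\,dW.\tag{4}$$

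**Proposition 2.** There are random invertible matrices $\Phi_\alpha(t,x_0)$ such that, if $x(0)=x_0$ and $y(0)=x_0+rv$, then
$$\frac{y(t)-x(t)}r\to\Phi_\alpha(t,x_0)v\quad\text{in probability as }r\downarrow0 .$$
The free agent has a unique invariant law $\pi$. For $\pi$-almost every $x_0$, almost surely,
$$\Lambda(\alpha)=\lim_{t\to\infty,\ t\in\mathbb N}\frac1t\log|\Phi_\alpha(t,x_0)|$$
exists, and it is a finite deterministic constant. If $\Gamma=I$, then $\Lambda(\alpha)=\Lambda(0)-\alpha$.

We call $\Lambda$ the MSF. For smooth $f$ it is the top Lyapunov exponent of $\dot\xi=(Df(x(t))-\alpha\Gamma)\xi$.

## 4 Convergence results

**Theorem 3.** Assume (A1)–(A3) and (C), and let $c_d=0$. The network is globally exponentially synchronized with some rate if and only if
$$\Lambda_*:=\max_{2\le l\le N}\Lambda(c\lambda_l)<0 .$$
In that case the supremum of the admissible rates is $-\Lambda_*$.

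Thus the graph enters only through its spectrum, and the criterion is decided by the two-agent system (4). The next result bounds $\Lambda$. It is stated for $P=I$, which can be arranged by passing to the coordinates $P^{1/2}x$.

**Theorem 4.** Assume (A1)–(A3) with $P=I$. Let $q_\alpha=\mu_2(Q-\alpha\Gamma)$ and $F^2=\int|f|^2d\pi$. Then
$$\Lambda(\alpha)\le q_\alpha+\frac{m(nm+4F)}{2\sigma^2}+\frac m\sigma\sqrt{\frac{(nq_\alpha+\alpha\operatorname{tr}\Gamma)_+}2}.\tag{5}$$

For $m=0$ this is the classical QUAD bound.

**Corollary 5.** Assume (A1)–(A3), and let the symmetric part of $P\Gamma$ be positive definite. There is $\alpha_0$, independent of $N$ and $\mathcal G$, such that every network with $c_d=0$ and $c\lambda_2\ge\alpha_0$ is globally exponentially synchronized. For $\Sigma=\sigma I$ with $\sigma\le1$, one can take $\alpha_0=C\sigma^{-2}$, where $C$ depends only on $f$, $\Gamma$ and the data in (A1)–(A2).

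**Theorem 6.** Assume (A1)–(A3) and (C). Let $\mathcal G_d$ be connected and $\mu_\infty^-(P\Gamma_d)>0$. For every $c_d>0$ and every initial state, there is a random time $\tau$ with $\mathbb E\tau<\infty$ such that $e(t)=0$ for all $t\ge\tau$.

**Remark 7.** The necessity part of Theorem 3 concerns exponential synchronization. We do not claim that $\Lambda_*\ge0$ excludes every weaker kind of convergence; compare [16]. We also do not estimate the transients, which may be very long when $\sigma$ is small.

## 5 Examples

### 5.1 Achieving synchronization

Let $f(x)=Ax+g(x)$, with $A$ Hurwitz and $g$ bounded and Borel. This covers relay feedback around a stable plant, and gene networks with step regulation and any number of intersecting thresholds. Take $\Gamma=I$, a matrix $P>0$ with $PA+A^{\mathsf T}P<0$, and $Q=PA$. Then (A1), (A2) and (C) hold for all $c\ge0$. By Theorem 3, linear coupling gives global exponential synchronization exactly when
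$$c\lambda_2>\Lambda(0).$$

The noise is essential. Take $f(x)=\mathrm{sign}(x)-x$, two linked agents, $\Gamma=\Gamma_d=1$ and $c_d<1$. Without noise,
$$x_1=-x_2=\frac{1-c_d}{1+2c}$$
is a stable unsynchronized equilibrium for every $c$. With any $\sigma>0$, Corollary 5 applies when $c_d=0$, and Theorem 6 applies when $c_d>0$.

### 5.2 A network that fails the criterion

Condition (C) does not imply $\Lambda_*<0$. Let $g(y)=2\max(-1,\min(1,y))-y$ and
$$f(y,z)=\begin{bmatrix}g(y)-4z\\4y-4z\end{bmatrix},\qquad \Gamma=\begin{bmatrix}1/8&-1\\1&1/8\end{bmatrix},\qquad\Sigma=\sigma I .$$
Then (A1), (A2) and (C) hold for all $c\ge0$, with $P=I$ and $Q=\mathrm{diag}(-1,-4)$.

The field is Lipschitz, and the agent spends zero time on the lines $|y|=1$. Hence $\Phi_4$ solves the usual variational equation, whose matrix is
$$Df-4\Gamma=\mathrm{diag}\big(g'(y)-\tfrac12,\,-\tfrac92\big).$$
Let $V=y^2-yz+z^2$, and write $g(y)=\theta y$ with $|\theta|\le1$. Then
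$$\nabla V\cdot f=(2\theta-4)y^2+(4-\theta)yz-4z^2\le-y^2 .$$
Itô's formula gives $\int y^2d\pi\le2\sigma^2$, and therefore
$$\Lambda(4)=\tfrac12-2\pi(|y|\ge1)\ge\tfrac12-4\sigma^2 .$$
For $\sigma\le1/3$, two linked agents with $c=2$ and $c_d=0$ are not exponentially synchronized. With $\Gamma_d=I$ and any $c_d>0$, they synchronize in finite time.

## 6 Proofs

Section 6.1 collects the basic estimates, and Section 6.2 constructs the linearization. Section 6.3 shows that the noise brings the network arbitrarily close to synchrony. The theorems are proved in Sections 6.4–6.6.

We replace $x$ by $P^{1/2}x$. This preserves the assumptions, so from now on $P=I$. Whenever $c_d>0$ we assume the hypotheses of Theorem 6. The stack $u^d$ of the discontinuous terms in (2) then satisfies
$$|u^d|\le\bar s,\qquad e^{\mathsf T}u^d\le-\kappa_d|e|\tag{6}$$
for some $\bar s,\kappa_d>0$. Indeed, in the original coordinates,
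$$\sum_ie_i^{\mathsf T}Pu_i^d=-c_d\sum_{\{i,j\}\in\mathcal E_d}(x_j-x_i)^{\mathsf T}P\Gamma_ds_{ij}\le-c_d\,\mu_\infty^-(P\Gamma_d)\sum_{\{i,j\}\in\mathcal E_d}|x_j-x_i|,$$
and $\mathcal G_d$ is connected.

### 6.1 Preliminary lemmas and definitions

A *linear network* is (1) with $u_i=-\sum_j\tilde L_{ij}\Gamma x_j$, where $\tilde L$ has zero row sums. This includes the case $c_d=0$ and the pair (4).

**Lemma 8 (A priori bounds).** Under (C), let $\kappa=-\max_{l\ge2}\mu_2(Q-c\lambda_l\Gamma)>0$. Then
$$\frac d{dt}|e|\le-\kappa|e|+m\sqrt N.\tag{7}$$
If $\rho\ge\max(1,m\sqrt N/\kappa)$ and $|e(0)|\le\rho$, then $|e(t)|\le\rho$ for all $t$, and for each $k\ge1$,
$$\mathbb E\,\omega(X(t))^k\le C\big(1+\exp(-t/C)\,\omega(X(0))^k\big),\qquad \mathbb E\sup_{t\le1}\omega(X(t))^k\le C\omega(X(0))^k.\tag{8}$$
Both bounds in (8) hold for a free agent. The second holds for every linear network with $|e(0)|\le\rho$.

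*Proof.* The noise cancels in $e$. Since $\sum_ie_i=0$, we may subtract the value of $f$ at the mean state from each $f(x_i)$. By (3) and (6),
$$\tfrac12\tfrac d{dt}|e|^2\le e^{\mathsf T}(I\otimes Q-cL\otimes\Gamma)e+m\sum_i|e_i|,$$
which gives (7). Hence the $u_i$ are bounded. For a general linear network the same computation bounds them on finite time intervals.

By (A2), the process $V=(1+x_i^{\mathsf T}P_0x_i)^{k/2}$ has drift at most $C-V/C$. Gronwall's lemma and the Burkholder inequality give (8). ∎

From now on we fix $\rho$ and consider only $|e(0)|\le\rho$. Constants may depend on $\rho$ and on the network. The next two lemmas are standard [12, 13, 17]; we record how their constants grow.

**Lemma 9 (Krylov's estimate).** Let $z(t)=z(0)+\int_0^ta\,ds+h(t)+\Sigma W(t)$, where $a$ is adapted, $|a|\le\bar a$, and $h$ is deterministic and continuous. Then
$$\mathbb E\int_0^T|g(z(t))|\,dt\le C(1+T)(1+\bar a)^{1/2}\|g\|_{2n},$$
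with $C$ independent of $h$.

*Proof.* Cover $[0,T]$ by intervals of length $(1+\bar a)^{-2}$. On the interval starting at $s$, remove $a$ by Girsanov's theorem. The density and its inverse have bounded second moments. Cauchy–Schwarz, followed by Hölder's inequality against the Gaussian kernel, gives $\mathbb E|g(z(t))|\le C(t-s)^{-1/4}\|g\|_{2n}$. Integrate and sum. ∎

We use three consequences of these estimates.

First, suppose that such processes $z_j$ have uniformly bounded drifts and converge to $z$ uniformly in probability, and that $g_j\to g$ in $L^{4n}$. Approximating $g$ by continuous functions gives
$$\mathbb E\int_0^T|g_j(z_j)-g(z)|^2dt\to0.\tag{9}$$

Second, solutions exist. Truncate and mollify $f$, smooth the sign, and pass to the limit using tightness and (9). Lemma 8 excludes explosion. A solution restarted at a finite stopping time is again a solution under the conditional law, so estimates uniform over solutions also hold conditionally.

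Third, the transition density of the free agent is bounded below on compact sets, because its drift is locally bounded [18]. Together with (8), this gives the minorization and drift hypotheses of Harris' theorem [19]. Hence there is a unique invariant law $\pi$. It has a positive density and all moments, and
$$\Big|\mathbb E\,g(x(t))-\int g\,d\pi\Big|\le C\exp(-t/C)\,\omega(x(0))^k\sup\frac{|g|}{\omega^k}.\tag{10}$$

**Lemma 10 (Change of variables).** Let $b$ be a bounded Borel field with compact support, and let $0<\eta\le1/2$. For $\beta=C(1+\|b\|_\infty)^2/\eta^2$ there is $\psi\in C^1$ with
$$|D\psi|\le\eta,\qquad\|D^2\psi\|_p\le C_p\|b\|_p\quad(1<p<\infty),$$
such that $\Psi=\mathrm{id}+\psi$ has the following properties. If $dx=(b(x)+u)dt+\Sigma\,dW$ with $|u|\le\bar u$, then
$$d\Psi(x)=\big(\beta\psi(x)+D\Psi(x)u\big)dt+D\Psi(x)\Sigma\,dW.\tag{11}$$
For two such processes $x,y$ driven by the same $W$,
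$$D\Psi(x)-D\Psi(y)=H_{xy}[x-y],\qquad H_{xy}=\int_0^1D^2\psi(y+\theta(x-y))\,d\theta,$$
almost surely for almost every $t$, and
$$\mathbb E\int_0^T|H_{xy}|^4dt\le C(1+T)(1+\|b\|_\infty+\bar u)^{1/2}\|b\|_{8n}^4.\tag{12}$$
If $b_j$ are mollifications converging to $b$, then $\psi_j\to\psi$ in each $W^{2,p}$, for the same $\beta$.

*Proof.* Let $\mathcal R$ be the resolvent at $\beta$ of $\frac12\operatorname{tr}(\Sigma\Sigma^{\mathsf T}D^2)$. The operator $D\mathcal R$ has norm at most $C/\sqrt\beta$ on every $L^p$, including $L^\infty$. So $g=b+(D\mathcal Rg)b$ can be solved by contraction, with $|D\mathcal Rg|\le\eta$ and $|g|\le2|b|$. Set $\psi=\mathcal Rg$. The Calderón–Zygmund estimate gives the bound on $D^2\psi$, and the contraction in $L^p$ gives $\psi_j\to\psi$.

The process $y+\theta(x-y)$ has bounded drift and martingale part $\Sigma W$, so Lemma 9 gives (12). Both identities follow by mollifying $\psi$ and passing to the limit with Lemma 9. ∎

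### 6.2 Linearization

Consider a linear network, first with $f$ replaced by $b=f\mathbf 1_{B_R}$, and take $\eta=1/2$. The map $\Psi$ is bi-Lipschitz. By Lemma 10, the stack of the differences $\Psi(x_i)-\Psi(y_i)$ between two solutions obeys a linear equation with adapted coefficients,
$$d\zeta=\mathcal A\zeta\,dt+\sum_h\mathcal B_h\zeta\,dW_h,\qquad \mathbb E\int_0^T(|\mathcal A|+|\mathcal B|^2)\,dt\le C.\tag{13}$$

We use the following facts about such equations [20, Ch. V]. The solution is obtained from $\zeta(0)$ by an invertible matrix. The process $\log|\zeta|$ has drift $O(|\mathcal A|+|\mathcal B|^2)$ and diffusion coefficient $O(|\mathcal B|)$. Solutions converge uniformly in probability if their initial values converge and $\int_0^T(|\mathcal A^j-\mathcal A|+|\mathcal B^j-\mathcal B|^2)\,dt\to0$ in probability.

Consequently, solutions of a linear network are pathwise unique, hence strong and Markov, and they depend continuously in probability on their initial states. Localization extends this to $f$.

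**Lemma 11 (Growth of the error).** For a linear network with $e(0)\ne0$, let
$$S_T=\sup_{t\le T}\Big|\log\frac{|e(t)|}{|e(0)|}\Big|.$$
There is $k$ such that $(\mathbb ES_1^2)^{1/2}\le C\omega(X(0))^k$. If $\tilde L=cL$ and (C) holds, then
$$(\mathbb ES_T^2)^{1/2}\le C\big(T+\omega(X(0))^k\big),\qquad T\ge1.\tag{14}$$

*Proof.* Until the exit time $\tau_R$ of $X$ from $B_R$, the differences $\zeta_i=\Psi(x_i)-\Psi(x_1)$ solve an equation of the form (13), with
$$|\mathcal A|\le C(1+\beta),\qquad|\mathcal B|\le C\sum_i|H_{x_ix_1}|.$$
Also $|\zeta|$ is comparable to $|e|$. Polynomial growth of $f$, (12) and the Burkholder inequality give $\mathbb ES_{1\wedge\tau_R}^4\le CR^{4k}$ for some $k$.

Let $R_j=2^j\omega(X(0))$. By (8), $\mathbb P(\tau_{R_j}\le1)\le C_p2^{-jp}$ for every $p$. Splitting according to the first $j$ with $\tau_{R_j}>1$, Cauchy–Schwarz gives
$$\mathbb ES_1^2\le C_p\sum_jR_j^{2k}\,2^{-jp/2}\le C\omega(X(0))^{2k}$$
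for $p>4k$. Summing over unit intervals and using (8) gives (14). ∎

**Lemma 12 (Linearization).** Let $X^j$ be solutions of a linear network with
$$X^j(0)\to(x_0,\dots,x_0),\qquad r_j=|e^j(0)|>0,\qquad e^j(0)/r_j\to\theta .$$
If $w^{\mathsf T}\tilde L=\alpha w^{\mathsf T}$ and $\sum_iw_i=0$, then
$$\frac1{r_j}\sum_iw_ix_i^j(t)\to\Phi_\alpha(t,x_0)\sum_iw_i\theta_i\quad\text{in probability}.$$
Here $\Phi_\alpha$ is an invertible matrix cocycle over the free agent, and it does not depend on the network.

*Proof.* First use the truncated field $b$. Each $x_i^j$ converges to the free solution $x(t)$ starting at $x_0$. Write
$$\zeta_i^j=\Psi(x_i^j)-\Psi(x_1^j)=J_i^j\,(x_i^j-x_1^j),$$
where $J_i^j$ is the average of $D\Psi$ over the segment joining the two states. Both $J_i^j$ and $D\Psi(x_i^j)$ converge to $J=D\Psi(x(t))$, and their inverses are bounded. By (9), $H_{x_i^jx_1^j}\to D^2\psi(x(t))$ in $L^2(dt\otimes\mathbb P)$.

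The coefficients and initial values of the linear equations for $\zeta^j/r_j$ therefore converge, and so do the solutions. Since $\sum_iw_iu_i=-\alpha\Gamma\sum_iw_ix_i$, the limit $\xi$ of $\sum_iw_i\zeta_i^j/r_j$ solves
$$d\xi=\big(\beta(I-J^{-1})-\alpha J\Gamma J^{-1}\big)\xi\,dt+D^2\psi(x)[J^{-1}\xi]\,\Sigma\,dW.\tag{15}$$
Define $\Phi_\alpha(t,x_0)v=J(t)^{-1}\xi(t)$, where $\xi(0)=J(0)v$. Uniqueness for (15) gives the cocycle property.

On the event that $x$ stays in $B_R$ up to time $t$, the truncation does not affect the limit. Letting $R\to\infty$ defines $\Phi_\alpha$ for $f$. ∎

*Proof of Proposition 2.* Apply Lemma 12 to (4) with $w=(-1,1)$. Lemma 11 and Fatou's lemma bound the second moment of $\log|\Phi_\alpha(1,x_0)v|$ for unit $v$. The cocycle property and (8) then give, for integers $T\ge1$,
$$\big(\mathbb E\log^2|\Phi_\alpha(T,x_0)v|\big)^{1/2}\le C\big(T+\omega(x_0)^k\big).\tag{16}$$
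Taking $v$ in a basis gives the same bound for $|\Phi_\alpha|$. Kingman's subadditive ergodic theorem yields $\Lambda(\alpha)$, with convergence also in mean when $x_0\sim\pi$. If $\Gamma=I$, (15) shows that $\Phi_\alpha=\exp(-\alpha t)\Phi_0$. ∎

### 6.3 Reaching the synchronization manifold

**Lemma 13 (Averaging).** Let $\bar f(x)$ be the mean of $f$ over $x+B_R$. Then
$$(x-y)^{\mathsf T}(\bar f(x)-\bar f(y))\le(x-y)^{\mathsf T}Q(x-y)+\frac{C_nm}R|x-y|^2 .$$

*Proof.* Mollification preserves (3), so we may assume that $f$ is smooth. Fix a unit vector $v$ and split the ball into chords parallel to $v$. On a chord of length $s$, the integral of $v^{\mathsf T}Df\,v$ is the increment of $v^{\mathsf T}f$. By (3), this is at most $s\,v^{\mathsf T}Qv+m$. Integrating over the chords gives $v^{\mathsf T}D\bar f\,v\le v^{\mathsf T}Qv+C_nm/R$. ∎

For $0<r\le1$, define the compact set $\mathcal T_r=\{X:|e|\le r,\ |x_1|\le1\}$.

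**Lemma 14 (Accessibility).** Assume (C).

(i) For each compact $\mathcal K$ and each $r$, there are $T',p_0>0$ such that every solution starting in $\mathcal K$ satisfies $\mathbb P(X(T')\in\mathcal T_r)\ge p_0$.

(ii) The expected hitting time of $\mathcal T_r$ is bounded on compact sets of initial states.

*Proof.* The proof has three steps.

*Step 1: making the error small.* Choose $R$ with $C_nm/R\le\kappa/2$, and $T$ with $\exp(-\kappa T)(\rho^2+2)\le r^2/4$. Take smooth paths $h_j:[0,T]\to B_R$ with $h_j(0)=0$, such that $dt\,\delta_{h_j(t)}$ converges weakly to the product of $dt$ and the uniform law on $B_R$. For instance, $h_j$ may run faster and faster through finer and finer grids.

Let $\tilde{\mathbb P}_j$ be the Girsanov measure under which $\tilde W=W-\Sigma^{-1}h_j$ is a Brownian motion. Fix a compact set of continuous paths of Wiener measure at least $3/4$, and let $E$ be the event that $\tilde W$ belongs to it.

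The process $z_i=x_i-\Sigma W$ solves $\dot z_i=f(z_i+\Sigma W)+u_i$. By (3),
$$z^{\mathsf T}f(z+a)\le z^{\mathsf T}Qz+(m+|f(a)|)|z|.\tag{17}$$
Hence $z_i$ and $\dot z_i$ are bounded on $[0,T]$, independently of $j$, as long as $\tilde W$ stays in a fixed ball. On $E$, the paths $y_i=x_i-h_j=z_i+\Sigma\tilde W$ therefore lie in a fixed compact set.

The $y_i$ have the same errors $e_i$ as the $x_i$. Lemma 13, (C) and (6) give
$$|e(T)|^2\le\exp(-\kappa T)(\rho^2+2\Delta_j),\qquad \Delta_j=\int_0^T\exp(\kappa t)\sum_ie_i^{\mathsf T}\big(f(y_i+h_j)-\bar f(y_i)\big)\,dt .$$

Replace $f,\bar f$ in $\Delta_j$ by a continuous function $g$ and its average $\bar g$. The resulting functionals of the paths $y_i$ are equicontinuous and tend to zero pointwise. They therefore tend to zero uniformly on $E$.

The replacement changes $\Delta_j\mathbf 1_E$ by at most $C\|f-g\|_{L^{2n}(B)}$ in $\tilde{\mathbb P}_j$-mean, where $B$ is a fixed large ball. This follows from Lemma 9, stopped when $\tilde W$ leaves its ball, and $C$ does not depend on $j$. Choosing first $g$ and then $j$, we obtain
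$$\tilde{\mathbb P}_j(E\cap\{|\Delta_j|\le1\})\ge1/2$$
for every solution starting in $\mathcal K$. By Cauchy–Schwarz, this event has $\mathbb P$-probability at least $\frac14\exp\big(-\int_0^T|\Sigma^{-1}\dot h_j|^2dt\big)$. On it, $|e(T)|\le r/2$ and $X(T)$ lies in a fixed compact set.

*Step 2: returning to the unit ball.* During a further time $t_*\le1$, require the increment of $\Sigma W$ to stay within $1/2$ of the straight path from $0$ to $-x_1(T)$. The conditional probability of this event is bounded below. By (17), the drift of $x_1$ on this event is bounded independently of $t_*$. By (7), the error grows by at most $m\sqrt N\,t_*$. For small $t_*$ we get $X(T+t_*)\in\mathcal T_r$, which proves (i).

*Step 3: repetition.* Let $C_0$ be the constant in (8) for $k=1$, and apply (i) to $\{\omega\le4C_0\}$. Set
$$t_0=0,\qquad t_{j+1}=t_j+C_0\log\omega(X(t_j))+T'.$$
At any time after the waiting period $C_0\log\omega(X(t_j))$, the conditional mean of $\omega(X)$ is at most $2C_0$. So $X(t_{j+1})\in\mathcal T_r$ with conditional probability at least $p_0/2$. The number of attempts has a geometric tail, and their durations have bounded second moments. Cauchy–Schwarz gives (ii). ∎

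### 6.4 Proof of Theorem 3

#### 6.4.1 A Lyapunov function near synchrony

Let $0<\gamma<-\Lambda_*$, and define $\delta>0$ by $\Lambda_*+5\delta=-\gamma$. Put
$$\varphi_T(x)=\mathbb E\log\max_{l\ge2}|\Phi_{c\lambda_l}(T,x)|.$$
Choose an integer $T_1$ with $\int\varphi_{T_1}d\pi\le(\Lambda_*+\delta)T_1$. For a multiple $T$ of $T_1$, submultiplicativity gives
$$\varphi_T(x)\le\sum_{0\le j<T/T_1}\mathbb E\,\varphi_{T_1}(x(jT_1)).$$
By (8), (10), (14) and (16), there are $k$ and $C_1$ such that, for all large multiples $T$ of $T_1$,
$$\varphi_T(x)\le(\Lambda_*+\delta)T+C_1\omega(x)^k,\tag{18}$$
$$\mathbb ES_T\le C_1\big(T+\omega(X(0))^k\big),\qquad \mathbb E\,\omega(X(T))^k\le C_1+\tfrac12\omega(X(0))^k .$$

Let $a=2C_1+2$, fix such a $T$ with $aC_1\le\delta T$, and define
$$U(X)=\log|e|+a\,\omega(X)^k .$$
We claim that there is $r_0>0$ such that
$$\mathbb E\,U(X(T))-U(X(0))\le(\Lambda_*+3\delta)T\qquad\text{whenever }0<|e(0)|\le r_0.\tag{19}$$
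The left side is at most
$$\mathbb E\log\frac{|e(T)|}{|e(0)|}+\delta T-(C_1+1)\,\omega(X(0))^k.\tag{20}$$
This is at most $(C_1+\delta)T-\omega(X(0))^k$, so (19) holds outside a compact set.

If the claim failed, there would be initial states violating (19) that converge to some $(x_0,\dots,x_0)$, with convergent error directions. Apply Lemma 12 to an orthonormal family of eigenvectors of $L$ orthogonal to the constants. By (14), the logarithms in (20) are uniformly integrable, so the upper limit of their means is at most $\varphi_T(x_0)$. Together with (18), this is a contradiction.

#### 6.4.2 Sufficiency

Fix $\varepsilon>0$ and a compact $\mathcal K\supset\mathcal T_1$, with $\rho$ chosen large enough for $\mathcal K$. If $e(0)=0$, then $e\equiv0$ by uniqueness. Otherwise, let $M_j$ be the martingale part of the sequence $U(X(jT))$. By (8) and (14), its increments have second moments bounded uniformly in $j$ and in $X(0)\in\mathcal K$. The Hájek–Rényi maximal inequality gives
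$$\mathbb P(M_j>A+\delta Tj\text{ for some }j)\le C\sum_{j\ge0}(A+\delta Tj)^{-2}.$$
By Chebyshev's inequality, the same bound holds for the probability that $\log|e|$ rises above $\log|e(jT)|+A+\delta Tj$ on some interval $[jT,(j+1)T]$. Choose $A$ so that the two probabilities add up to at most $\varepsilon$.

Outside these events, (19) gives
$$\log|e(jT)|\le\log|e(0)|+a\sup_{\mathcal K}\omega^k+A+(\Lambda_*+4\delta)Tj,$$
provided that all earlier sampled errors are at most $r_0$. If $|e(0)|\le r$ with $r$ small enough, induction shows that this proviso always holds. Including the intermediate times, we obtain
$$|e(t)|\le A'\exp(-\gamma t)|e(0)|\quad\text{for all }t\ge0$$
with probability at least $1-\varepsilon$.

Now let $|e(0)|>r$. By Lemma 14, $\mathcal T_r$ is reached before a fixed time $\bar t$ with probability at least $1-\varepsilon$. Until then, $|e|\le\rho\le(\rho/r)|e(0)|$. By the strong Markov property, the bound in Definition 1 holds with constant $(A'+\rho/r)\exp(\gamma\bar t)$ and probability at least $1-2\varepsilon$.

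#### 6.4.3 Necessity

Suppose that Definition 1 holds with rate $\gamma$, and take $\varepsilon=1/(2n)$. Let $w$ be a unit eigenvector for $\lambda_l$ orthogonal to the constants, let $v$ be a coordinate vector, and let $|x_0|\le1$. Start from $x_i(0)=x_0+rw_iv$ and let $r\downarrow0$. Lemma 12 gives
$$\mathbb P\big(|\Phi_{c\lambda_l}(t,x_0)v|\le A\exp(-\gamma t)\big)\ge1-\frac1{2n}.$$
Hence $|\Phi_{c\lambda_l}(t,x_0)|\le\sqrt n\,A\exp(-\gamma t)$ with probability at least $1/2$, for every $t$ and every $x_0\in B_1$. Since $\pi(B_1)>0$, Proposition 2 forces $\Lambda(c\lambda_l)\le-\gamma$. ∎

### 6.5 Proof of Theorem 4 and Corollary 5

Let $T$ be a large integer, and let $b$ be a mollification of $f\mathbf 1_{B_{T+2}}$ at a scale smaller than one. Then $b$ satisfies (3) in $B_{T+1}$. Below, $o(1)$ refers to letting first the mollification scale tend to zero and then $T\to\infty$.

Let $x(t)$ have drift $b$ and a standard Gaussian initial law. Let $\dot\xi=(Db(x)-\alpha\Gamma)\xi$, with $\xi(0)$ independent and uniform on the unit sphere, and put $v=\xi/|\xi|$. Let $\nu_t$ be the density of $(x,v)$ with respect to Lebesgue measure times the uniform law. Define
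$$I(t)=\int\frac{|\nabla_x\nu_t|^2}{\nu_t},\qquad a(t)=\mathbb E\,v^{\mathsf T}(Db-\alpha\Gamma)v,\qquad p=\mathbb P\Big(\sup_{t\le T}|x(t)|\ge T\Big).$$
Bars denote time averages over $[0,T]$.

#### 6.5.1 Removing the approximation

As the mollification scale tends to zero, $x$ converges in probability to the solution with drift $f\mathbf 1_{B_{T+2}}$. This follows from tightness, (9) and pathwise uniqueness, by the criterion of [21]. By Lemma 10 and (9), the coefficients of (15) converge too. Hence $\xi(T)$ converges, and (12) bounds the second moment of $\log|\xi(T)|$ by a polynomial in $T$, uniformly in the scale.

The limiting process agrees with the free agent until it leaves $B_T$. By (8), the probability of leaving before time $T$ decays faster than every power of $T$. Also, averaging $\log|\Phi v|$ over the sphere changes $\log|\Phi|$ by at most a dimensional constant. Proposition 2, (10) and (16) therefore give
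$$\bar a=\frac1T\mathbb E\log|\xi(T)|=\Lambda(\alpha)+o(1),\qquad \overline{\mathbb E|b(x)|^2}=F^2+o(1),\qquad(1+\|b\|_\infty)\sqrt p=o(1).\tag{21}$$

#### 6.5.2 Use of the σ-QUAD property

On a chord of $B_{T+1}$ parallel to $v$, let $\phi(s)=v^{\mathsf T}b(z+sv)-s\,v^{\mathsf T}Qv$. By (3), $\phi(s')-\phi(s)\le m$ for $s<s'$. So $\phi$ exceeds its running minimum, which is nonincreasing, by an amount in $[0,m]$. Integration by parts gives
$$\int\phi'g\,ds\le\frac m2\int|g'|\,ds$$
for every smooth $g\ge0$ supported on the chord.

Let $0\le\chi\le1$ be a smooth cutoff equal to one on $B_T$, supported in $B_{T+1}$, with $|\nabla\chi|\le2$. Apply the last inequality to $g=\chi\nu_t$ and integrate over chords and directions:
$$\int v^{\mathsf T}(Db-Q)v\,\chi\nu_t\le\frac m2\big(\sqrt I+2p\big).$$
Another integration by parts bounds the same integral with $1-\chi$ in place of $\chi$ by $\|b\|_\infty(\sqrt{pI}+2p)+|Q|p$. Averaging in time gives
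$$\bar a\le q_\alpha+\Big(\frac m2+o(1)\Big)\sqrt{\bar I}+o(1).\tag{22}$$

#### 6.5.3 Entropy balance

The field $b$ is smooth with compact support, so the flow of $(x,v)$ has bounded derivatives on $[0,T]$. Hence $\nu_t$ is smooth and positive with Gaussian tails, and the following integrations by parts are justified.

On the sphere, the field $Av-(v^{\mathsf T}Av)v$ has divergence $\operatorname{tr}A-n\,v^{\mathsf T}Av$. As in [15], the Fokker–Planck equation gives
$$\frac d{dt}\int\nu_t\log\nu_t\le-\frac{\sigma^2}2I+na+\alpha\operatorname{tr}\Gamma-2\,\mathbb E\operatorname{div}b .$$
Moreover,
$$-\mathbb E\operatorname{div}b=\int b\cdot\nabla_x\nu_t\le(\mathbb E|b|^2)^{1/2}\sqrt I .$$
Since $\mathbb E|x(T)|^2$ is bounded by a polynomial in $T$, we have $\int\nu_T\log\nu_T\ge-C\log T$. Average in time and use (21) and (22):
$$\frac{\sigma^2}2\bar I\le nq_\alpha+\alpha\operatorname{tr}\Gamma+\Big(\frac{nm}2+2F+o(1)\Big)\sqrt{\bar I}+o(1).$$
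It follows that
$$\sqrt{\bar I}\le\frac{nm+4F}{\sigma^2}+\frac{\sqrt{2(nq_\alpha+\alpha\operatorname{tr}\Gamma)_+}}\sigma+o(1).$$
Substituting in (22) proves (5).

In Corollary 5 we have $q_\alpha\le C-\alpha/C$, while the last term of (5) is at most $C\sqrt{1+\alpha}/\sigma$. Thus both $q_\alpha$ and $\Lambda(\alpha)$ are negative for all large $\alpha$, and Theorem 3 applies. If the original noise matrix is $\sigma I$ with $\sigma\le1$, the moment bounds (8) for the free agent are uniform in $\sigma$. So $F$ is bounded, and $\alpha_0=C\sigma^{-2}$ suffices. ∎

### 6.6 Proof of Theorem 6

Apply Lemma 10 to $b=f\mathbf 1_{B_R}$ with $\eta=\min(1/2,\kappa_d/(6\bar s))$, and let
$$\zeta_i=\Psi(x_i)-\frac1N\sum_j\Psi(x_j).$$
Since $\psi$ is $\eta$-Lipschitz, $|\zeta-e|\le\eta|e|$. By (6),
$$\sum_i\zeta_i^{\mathsf T}D\Psi(x_i)u_i^d\le-\kappa_d|e|+3\eta\bar s|e|\le-\frac{\kappa_d}3|\zeta|.\tag{23}$$
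Let $G=\sum_i|H_{x_ix_1}|$. Until $X$ leaves $B_R$, the remaining drift of $\zeta$ is at most $C|\zeta|$, and its diffusion coefficient is at most $CG|\zeta|$.

It follows that $\exp\big(-C\int_0^t(1+G^2)\,ds\big)|\zeta|^2$, stopped at that exit time, is a nonnegative local supermartingale. Once it vanishes, it stays zero. As $R$ is arbitrary, the set $\{e=0\}$ is absorbing.

While $\zeta\ne0$, Itô's formula and (23) give
$$d\log|\zeta|\le-\frac{\kappa_d}{3|\zeta|}\,dt+d\Xi .$$
Here $\Xi$ is $C\int_0^t(1+G^2)\,ds$ plus the martingale part of $\log|\zeta|$, whose quadratic variation is at most $C\int_0^tG^2ds$. Consequently,
$$\frac d{dt}\big(|\zeta|\exp(-\Xi)\big)\le-\frac{\kappa_d}3\exp(-\Xi).$$

By (8) and (12), we can choose $R$ and then $A$ so that, for every solution starting in $\mathcal T_1$, the following has probability at least $1/2$: the state stays in $B_R$ on $[0,1]$, and $\Xi\le A$ up to time one or absorption. On this event, $\zeta$ vanishes before time one if $|\zeta(0)|<\kappa_d\exp(-A)/3$. This holds on $\mathcal T_r$ for small $r$.

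Finally, extend each attempt in Step 3 of Lemma 14 by one unit of time. Each attempt now ends in $\{e=0\}$ with conditional probability at least $p_0/4$. The same argument gives $\mathbb E\tau<\infty$. ∎

## 7 Conclusions

For autonomous dissipative σ-QUAD agents of polynomial growth under nondegenerate common noise, and under condition (C), the MSF decides global exponential synchronization by linear coupling. No assumption on the switching set is needed. A discontinuous layer satisfying the structural hypotheses of [6] works at every positive gain, although a positive threshold is necessary for some agents without noise.

Two questions remain open. The first is whether the criterion extends to noise acting on only some coordinates, as in mechanical systems. The second is how the synchronization time grows as $\sigma\to0$, and whether the minimum density governs that growth.
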